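# Sharp Accuracy Requirements for ω-Subdivision and ω-Bisection in the Conical Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence proofs for the conical algorithm with ω-subdivision or ω-bisection assume that every linear program is solved exactly. We determine the worst-case error the algorithm can bear, as a power of its tolerance $\varepsilon$, for concave objectives with bounded level sets. For ω-subdivision the answer is $\varepsilon$ for backward errors in the cost vector, and $\varepsilon^2$ for errors in the objective value, provided tiny weights are truncated. For ω-bisection, with a level set that is uniformly convex of power $p$, the answers are $\varepsilon^p$ and $\varepsilon^{p+1}$. Examples in dimensions three and four show that none of these exponents can be lowered. Without truncation, no positive error in the objective value is safe. We also show that, with a more accurate solver, the generators of the cones can be stored with logarithmically many bits, even if the cones become singular.

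**Key words:** Global optimization, concave minimization, conical algorithm, ω-subdivision, ω-bisection, numerical stability.

## 1 Introduction

The conical algorithm goes back to Tuy [11]. It minimizes a concave function over a polytope by covering the polytope with cones and solving a linear program on each. Under ω-*subdivision*, a cone that cannot be discarded is split along the solution $\boldsymbol\omega$ of its linear program. Tuy [12] proved convergence under a nonsingularity condition on the cones. Jaumard–Meyer [3, 4] and Locatelli [8] proved it unconditionally. Kuno–Ishihama [6] derived it from *pseudo-nonsingularity*, the boundedness of certain vectors obtained from the dual solutions. They also proved, for strictly concave objectives, the convergence of ω-*bisection*, which creates only two subcones. Simplicial versions of this rule are studied in [5, 7].

These proofs concern exact solutions, and continuity does not extend them to approximate ones. Both rules use the set of generators that have positive weight in $\boldsymbol\omega$, and an arbitrarily small error can change this set. Moreover, the matrices spanning the cones may approach singularity, a numerical hazard noted in [6]. Valid bounds can be recovered from inexact linear programs [9], but this does not make the search terminate. We therefore ask how accurately the linear programs must be solved. To our knowledge, this question has not been studied for either rule.

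The answer depends on how accuracy is measured. The simplex method tests reduced costs, and so controls a *backward error* in the cost vector. A method that stops at a small duality gap controls the *objective error*. The table gives the order of the largest error that guarantees termination. Here $\varepsilon$ is the tolerance, the generators are stored exactly, and factors independent of $\varepsilon$ are omitted.

| Rule and objective | Backward error | Objective error, tiny weights truncated |
|---|---|---|
| ω-subdivision, concave | $\varepsilon$ | $\varepsilon^2$ |
| ω-bisection, strongly concave | $\varepsilon^2$ | $\varepsilon^3$ |
| ω-bisection, level set uniformly convex of power $p$ | $\varepsilon^p$ | $\varepsilon^{p+1}$ |

Every exponent is sharp. The first row cannot be improved by any rule that subdivides within the face containing $\boldsymbol\omega$, which is the general scheme of [6]. The last row shows that no fixed power of $\varepsilon$ suffices for ω-bisection on all strictly concave functions. For quadratic objectives, a small change in ω-bisection restores the exponents of the first row.

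Section 2 describes the algorithm and the error model. Section 3 proves that the above accuracies suffice, by adapting the dual-hyperplane argument of [4, 6]. Section 4 gives the matching examples. Section 5 treats rounded generators, for which the cones are no longer nested and need not cover the polytope. Section 6 contains concluding remarks.

## 2 The conical algorithm with errors

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be concave with bounded upper level sets $C(\alpha)=\{\mathbf x\mid f(\mathbf x)\ge\alpha\}$. Let $D$ be a polytope with nonempty interior. Minimizing $f$ over $D$ within a tolerance reduces to finitely many *d.c. feasibility problems* [2, 6]: given $\gamma<\alpha$,

$$\text{(DC)}:\ \text{find a point of } D\setminus C(\alpha),\text{ or prove that } D\subset C(\gamma).$$

As in [6], we place the origin at a nondegenerate vertex of $D$. Then

$$D=M\cap\Lambda,\qquad M=\{\mathbf x\mid \mathbf N\mathbf x\le\mathbf b\},\qquad \mathbf b>\mathbf 0,$$

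where $\Lambda$ is a cone with $n$ edges. We may assume $\mathbf 0\in C(\alpha)$, since otherwise (DC) is solved. Let $B$ be the Euclidean unit ball. We choose the unit of length, and a number $\varepsilon\in(0,1]$, so that

$$C(\alpha)+\varepsilon B\subset C(\gamma)\subset B. \tag{1}$$

We call $\varepsilon$ the *tolerance*. If $f$ has Lipschitz constant $L_f$ on $2B$, we can take $\varepsilon=(\alpha-\gamma)/L_f$. In the presence of errors, the algorithm will prove $D\subset C(\gamma)+\varepsilon B$, which then gives $f\ge\alpha-2(\alpha-\gamma)$ on $D$.

For ω-bisection we also assume that $C(\gamma)$ is *uniformly convex of power* $p\ge2$. This means that, for some $\kappa\in(0,1]$,

$$\mathbf x\pm\mathbf d\in C(\gamma)\ \Longrightarrow\ \mathbf x+\kappa\|\mathbf d\|^pB\subset C(\gamma). \tag{2}$$

A strongly concave $f$ satisfies (2) with $p=2$.

OUTLINE OF THE ALGORITHM

For $\mathbf u\ne\mathbf 0$, the *γ-extension* $\mathrm{ext}(\mathbf u)$ is the point where the ray in direction $\mathbf u$ meets $\partial C(\gamma)$. Let $\mathbf Q_0$ be the matrix whose columns are the γ-extensions of the edges of $\Lambda$. With a matrix $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_n]$ we associate the linear program

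$$\mathrm P(\mathbf Q)\ \left|\begin{array}{ll}\text{maximize}&\mathbf e\boldsymbol\lambda\\ \text{subject to}&\mathbf N\mathbf Q\boldsymbol\lambda\le\mathbf b,\quad\boldsymbol\lambda\ge\mathbf 0,\end{array}\right.$$

where $\mathbf e$ is the all-ones row vector. Fix a threshold $\tau\ge0$. The algorithm keeps a list of matrices, initially $\{\mathbf Q_0\}$. While the list is nonempty, it removes any one matrix $\mathbf Q$ and treats it as follows.

*Bounding.* A solver returns a feasible solution $\boldsymbol\lambda$ of $\mathrm P(\mathbf Q)$. Let $\boldsymbol\omega=\mathbf Q\boldsymbol\lambda$ and $\zeta=\mathbf e\boldsymbol\lambda$. If $f(\boldsymbol\omega)<\alpha$, stop and output $\boldsymbol\omega$. If $\zeta\le1$, discard $\mathbf Q$. Otherwise continue.

*Truncation.* Obtain $\hat{\boldsymbol\lambda}$ from $\boldsymbol\lambda$ by setting the entries smaller than $\tau$ to zero. Let $J=\{j\mid\hat\lambda_j>0\}$.

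*Branching.* Choose a nonzero $\boldsymbol\nu\ge\mathbf 0$ supported in $J$, and let $\mathbf u=\mathbf Q\boldsymbol\nu$. For each $j$ with $\nu_j>0$, add to the list the *child* of $\mathbf Q$ in which $\mathbf q_j$ is replaced by $\mathrm{ext}(\mathbf u)$.

In ω-*subdivision*, $\boldsymbol\nu=\hat{\boldsymbol\lambda}$. For ω-*bisection* [6], define for each pair $\{i,j\}\subset J$

$$\mathbf y_{ij}=\frac{\lambda_i\mathbf q_i+\lambda_j\mathbf q_j}{\lambda_i+\lambda_j},\qquad l_{ij}=\|\mathbf q_i-\mathbf q_j\|\,\frac{\min\{\lambda_i,\lambda_j\}}{\lambda_i+\lambda_j}. \tag{3}$$

The rule selects a pair with the largest $l_{ij}$, and $\boldsymbol\nu$ retains only these two entries of $\boldsymbol\lambda$. With $\tau=0$ and an exact solver, these are the usual algorithms.

THE ERROR MODEL

**Definition 2.1.** A feasible solution $\boldsymbol\lambda$ of $\mathrm P(\mathbf Q)$ has *objective error* at most $\delta$ if $\mathbf e\boldsymbol\lambda$ is within $\delta$ of the optimal value. It has *backward error* at most $\delta$ if it maximizes $\mathbf c\boldsymbol\lambda$ over the same feasible set for some $\mathbf c$ with $\|\mathbf c-\mathbf e\|_\infty\le\delta$.

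Let $\tau_0=\varepsilon/(8n)$. We consider two cases, and define a number $\sigma$ in each.

- **(B)** All backward errors are at most $\delta$, and $0\le\tau\le\tau_0$. Let $\sigma=3\delta$.
- **(O)** All objective errors are at most $\delta$, and $\tau=\tau_0$. Let $\sigma=\delta/\tau_0$.

We also allow a *storage error* $\rho$. Each γ-extension, including each column of $\mathbf Q_0$, is stored as an arbitrary vector within distance $\rho$ of it. The remaining operations are taken to be exact.

## 3 Convergence with inexact linear programs

The main result of this section is the following.

**Theorem 3.1.** *Assume (1), $\rho=0$, and either (B) or (O). Suppose that*

*(i) the rule is ω-subdivision and $\sigma<\varepsilon/2$, or*

*(ii) the rule is ω-bisection, (2) holds, and $\sigma<\kappa(\varepsilon/4n)^p$.*

*Then the algorithm terminates. Either it outputs a point of $D\setminus C(\alpha)$, or the list becomes empty and $D\subset C(\gamma)+\varepsilon B$.*

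For ω-subdivision, the conditions read $\delta<\varepsilon/6$ in case (B) and $\delta<\varepsilon^2/(16n)$ in case (O). For ω-bisection, they read $\delta<\kappa(\varepsilon/4n)^p/3$ and $\delta<\kappa(\varepsilon/4n)^{p+1}/2$. None of them involves $D$ or the conditioning of the cones.

We need three lemmas, which we state for general $\rho$ because Section 5 uses them again. The first replaces exact complementary slackness.

**Lemma 3.2.** *Assume (B) or (O), with $\sigma\le1$. For each returned solution $\boldsymbol\lambda$ there is a row vector $\mathbf h$ such that*

$$\mathbf h\mathbf Q\ge\mathbf e,\qquad \mathbf h\mathbf q_j\le1+\sigma\ \ (j\in J),\qquad \mathbf h\mathbf x\le(1+\sigma)\max\{\zeta,1\}\ \ (\mathbf x\in M). \tag{4}$$

*If $L^{-1}B\subset M$, then $\|\mathbf h\|\le L(1+\sigma)\max\{\zeta,1\}$.*

*Proof.* In case (B), let $\boldsymbol\mu$ be a dual optimal solution for the cost vector $\mathbf c$. Then $\boldsymbol\mu\mathbf N\mathbf q_j\ge c_j$, with equality if $\lambda_j>0$. Also $\boldsymbol\mu\mathbf N\mathbf x\le\boldsymbol\mu\mathbf b=\mathbf c\boldsymbol\lambda$ on $M$. Since $\delta\le1/3$, we have $(1+\delta)/(1-\delta)\le1+3\delta$. Hence $\mathbf h=\boldsymbol\mu\mathbf N/(1-\delta)$ satisfies (4).

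In case (O), let $\boldsymbol\mu$ be a dual optimal solution of $\mathrm P(\mathbf Q)$, and let $\mathbf h=\boldsymbol\mu\mathbf N$. Then $\mathbf h\mathbf Q\ge\mathbf e$, and $\mathbf h\mathbf x\le\zeta+\delta$ on $M$. In particular,

$$\sum_j\lambda_j(\mathbf h\mathbf q_j-1)=\mathbf h\boldsymbol\omega-\zeta\le\delta.$$

All terms are nonnegative, so $\mathbf h\mathbf q_j-1\le\delta/\tau_0$ for $j\in J$.

The norm bound follows by applying the last inequality of (4) on $L^{-1}B$. □

At a branching, let $m=\mathbf e\boldsymbol\nu$ and $\mathbf y=\mathbf u/m$. By (4), $\mathbf h\mathbf y\ge1$, so $\mathbf u\neq\mathbf 0$. Define the *gain* $g<1$ by

$$\mathbf y=(1-g)\,\mathrm{ext}(\mathbf u).$$

Since $\|\mathrm{ext}(\mathbf u)\|\le1$, we have, for $a\ge0$,

$$\mathbf y+aB\subset C(\gamma)\ \Longrightarrow\ g\ge a. \tag{5}$$

A *branch* is a sequence $\mathbf Q_1,\mathbf Q_2,\dots$ in which $\mathbf Q_1$ is the stored version of $\mathbf Q_0$ and $\mathbf Q_{k+1}$ is a child of $\mathbf Q_k$. Quantities belonging to $\mathbf Q_k$ carry the index $k$. We call $(\ell,k)$, with $\ell<k$, a *replacement pair* if the column created at branching $\ell$ is the one replaced at branching $k$.

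**Lemma 3.3.** *Consider a branch whose gains are nonnegative.*

*(i) If $\mathbf h\mathbf Q_k\ge\mathbf e$ for some $k\ge0$, then every column $\mathbf q$ of $\mathbf Q_\ell$, $\ell\ge k$, satisfies $\mathbf h\mathbf q\ge1-(\ell-k)\rho\|\mathbf h\|$, as long as the right-hand side is nonnegative.*

*(ii) Any $n+1$ consecutive branchings contain a replacement pair.*

*Proof.* (i) A nonnegative lower bound for $\mathbf h$ on the columns also holds at their convex combination $\mathbf y$, and hence at $\mathrm{ext}(\mathbf u)=\mathbf y/(1-g)$. Storing a vector lowers the bound by at most $\rho\|\mathbf h\|$.

(ii) Some column position is changed twice. Take two successive changes of that position. □

**Lemma 3.4.** *Assume (1), $\tau\le\tau_0$ and $\rho\le\varepsilon/(4n)$. At every branching we have $|J|\ge2$, and the following hold.*

*(i) Under ω-subdivision, $g\ge\varepsilon/2$ and $mg\ge(\zeta-1+\varepsilon)/2$.*

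*(ii) Under ω-bisection, if (2) holds and $\rho\le\kappa(\varepsilon/4n)^p$, then $g\ge\kappa(\varepsilon/4n)^p-\rho$.*

*Proof.* At a branching, $\boldsymbol\omega\in C(\alpha)$ and $\zeta>1$. Let $\hat{\boldsymbol\omega}=\mathbf Q\hat{\boldsymbol\lambda}$, $\hat\zeta=\mathbf e\hat{\boldsymbol\lambda}$ and $\boldsymbol\eta=\hat{\boldsymbol\omega}/\hat\zeta$. The columns have norm at most 2, so

$$\hat\zeta\ge\zeta-\varepsilon/8,\qquad\|\hat{\boldsymbol\omega}-\boldsymbol\omega\|\le\varepsilon/4.$$

If $\hat\zeta\ge1$, then $\boldsymbol\eta$ is within $\varepsilon/4$ of $\boldsymbol\omega/\hat\zeta\in C(\alpha)$. Otherwise $\|\boldsymbol\eta-\hat{\boldsymbol\omega}\|=(1-\hat\zeta)\|\boldsymbol\eta\|\le\varepsilon/4$, and $\boldsymbol\eta$ is within $\varepsilon/2$ of $\boldsymbol\omega$. In both cases,

$$\boldsymbol\eta+(\varepsilon/2)B\subset C(\gamma). \tag{6}$$

Each column is within $\rho$ of $\partial C(\gamma)$, and hence at distance at least $\varepsilon/2-\rho>0$ from $\boldsymbol\eta$. Thus $|J|\ge2$.

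(i) Here $\mathbf y=\boldsymbol\eta$, so $g\ge\varepsilon/2$ by (5). Moreover, $\hat{\boldsymbol\omega}=m(1-g)\,\mathrm{ext}(\mathbf u)$ and $\hat{\boldsymbol\omega}+(3\varepsilon/4)B\subset C(\gamma)$. This gives $m(1-g)\le1-3\varepsilon/4$. Since $m=\hat\zeta$, we obtain $mg\ge\zeta-1+5\varepsilon/8$.

(ii) Let $\pi_j=\hat\lambda_j/\hat\zeta$, and let $\pi_i$ be the largest of these weights. If $l$ is the largest length in (3), then

$$\varepsilon/2-\rho\le\|\boldsymbol\eta-\mathbf q_i\|\le\sum_{j\in J\setminus\{i\}}\pi_j\|\mathbf q_j-\mathbf q_i\|=\sum_{j\in J\setminus\{i\}}(\pi_i+\pi_j)l_{ij}\le(n-1)l.$$

Hence $l\ge\varepsilon/(2n)$.

Replace the two selected columns by the exact γ-extensions they represent, and let $\mathbf y^*$ be the corresponding convex combination. Then $\|\mathbf y^*-\mathbf y\|\le\rho$. The point $\mathbf y^*$ lies on a chord of $C(\gamma)$, at distance at least $l-\rho\ge\varepsilon/(4n)$ from both ends. Now apply (2) and (5). □

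*Proof of Theorem 3.1.* By Lemma 3.4, all gains are at least some constant $g_0>\sigma$. Suppose there is an infinite branch, and let $\mathbf h^k$ be the vectors of Lemma 3.2. By Lemma 3.3(i),

$$\zeta_k\le\mathbf h^1\boldsymbol\omega^k\le(1+\sigma)\zeta_1.$$

Since $\mathbf 0$ is interior to $M$, the sequence $\{\mathbf h^k\}$ is bounded. Thus pseudo-nonsingularity survives the errors.

Lemma 3.3(ii) gives replacement pairs with $\ell_1<k_1<\ell_2<k_2<\cdots$. For $i<j$, Lemma 3.3(i) and (4) yield

$$\mathbf h^{k_i}\mathbf y^{\ell_j}\ge1,\qquad \mathbf h^{k_j}\mathbf y^{\ell_j}\le(1-g_0)(1+\sigma)\le1-(g_0-\sigma).$$

As $\|\mathbf y^{\ell_j}\|\le1$, the vectors $\mathbf h^{k_i}$ are at mutual distance at least $g_0-\sigma$. This contradicts their boundedness. Every branch is therefore finite, and the algorithm terminates by König's lemma.

An output point lies in $M\cap\Lambda$ and outside $C(\alpha)$. If the list becomes empty, every $\mathbf x\in D$ can be written as $\mathbf Q\boldsymbol\xi$, with $\boldsymbol\xi\ge\mathbf 0$, for a discarded $\mathbf Q$. Then $\mathbf e\boldsymbol\xi\le\mathbf h\mathbf x\le1+\sigma$ by (4). Hence $\mathbf x\in(1+\sigma)C(\gamma)\subset C(\gamma)+\varepsilon B$. □

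A MORE ROBUST CHOICE OF THE PAIR

The rule (3) may select a short edge, whose gain is much smaller than $\varepsilon$. Let *deepest ω-bisection* be the rule that instead selects a pair with the largest $f(\mathbf y_{ij})$.

**Corollary 3.5.** *Let $f$ be quadratic, and assume (1), $\rho=0$, and either (B) or (O). If $\sigma<\varepsilon/(8n)$, the conclusion of Theorem 3.1 holds for deepest ω-bisection.*

*Proof.* It suffices to show that $g\ge\varepsilon/(8n)$. Since $C(\gamma)$ is bounded, $f-\gamma$ is a positive multiple of $\varphi(\mathbf x)=1-|\mathbf x-\mathbf x_0|^2$, where $|\cdot|$ is the norm of some inner product $\langle\cdot,\cdot\rangle$. The unit ball of this norm is $(C(\gamma)-C(\gamma))/2\subset B$. So (6) gives $|\boldsymbol\eta-\mathbf x_0|\le1-\varepsilon/2$. Summing over pairs in $J$, we obtain

$$\varepsilon/2\le\varphi(\boldsymbol\eta)=\sum_{i<j}\pi_i\pi_j|\mathbf q_i-\mathbf q_j|^2=\sum_{i<j}(\pi_i+\pi_j)^2\varphi(\mathbf y_{ij})\le(n-1)\varphi(\mathbf y).$$

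Let $\mathbf q=\mathrm{ext}(\mathbf u)$. By concavity, $\varphi(\mathbf y)\le2g\langle\mathbf q-\mathbf x_0,\mathbf q\rangle\le4g$. □

## 4 Sharpness of the accuracy requirements

In this section we put $\theta=3\varepsilon$ and construct instances with $C(\alpha)=(1-\theta)C(\gamma)$. In each of them $B/\sqrt2\subset C(\gamma)\subset2B$, so (1) holds once all lengths are halved. This scaling affects neither the rules nor the errors of Definition 2.1.

Each instance has $D\subset C(\alpha)$, so the algorithm never outputs a point. To prove nontermination, it suffices to exhibit a family of matrices that contains the initial one, such that each member is branched and has a child in the family. On all other matrices the solver may be exact.

**Theorem 4.1.** *For each $\varepsilon<1/30$ there is an instance satisfying (1), with $n=3$ and piecewise linear $f$, that has the following properties.*

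*(i) Let $\rho=0$. A solver returning vertices with backward error at most $6\varepsilon$ and objective error at most $72\varepsilon^2$ can prevent termination, however $\boldsymbol\nu$ is chosen within the support of $\boldsymbol\lambda$.*

*(ii) For every such choice of $\boldsymbol\nu$, termination can also fail with an exact solver and storage error $6\varepsilon$.*

*(iii) Let $\rho=0$. For every $\delta>0$, a solver with objective error at most $\delta$ can prevent ω-subdivision with $\tau=0$ from terminating.*

*Proof.* Let $t=2\theta$, $\gamma=-1$, $\alpha=-(1-\theta)$, and

$$f(\mathbf x)=-\max\{|x_1|,\ |x_2|,\ |x_3|,\ |x_1+x_2|/(1+t)\}.$$

Let $\Lambda$ be spanned by $\mathbf q_1=(1,0,0)$, $\mathbf q_2=(0,1,0)$ and $(1,1,1)$. With $Z=(1-\theta)(1+t)$, let

$$M=\{\mathbf x\mid x_1\le1-\theta,\ x_2\le1-\theta,\ x_1+x_2\le Z\}.$$

On $\Lambda$ we have $0\le x_3\le\min\{x_1,x_2\}$, so $D=C(\alpha)\cap\Lambda$.

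Consider the matrices $\mathbf Q=[\mathbf q_1,\mathbf q_2,\mathbf w]$ with $\mathbf w\in\Lambda\cap\partial C(\gamma)$ and $w_3>0$. For each of them, $s=w_1+w_2-1$ lies in $[0,t]$. Suppose $\boldsymbol\lambda$ is feasible and $\mathbf Q\boldsymbol\lambda$ satisfies $x_1+x_2=Z$. Then $\boldsymbol\lambda$ is optimal for the cost vector $(1,1,1+s)$. Its value is $\mathbf e\boldsymbol\lambda=Z-s\lambda_3$, whereas the optimal value is at most $Z$.

(i) By symmetry, assume $w_2\ge w_1$, so that $w_2\ge1/2$. Let the solver return

$$\lambda_3=(1-\theta)t/w_2,\qquad\lambda_2=0,\qquad\lambda_1=1-\theta-\lambda_3w_1>0.$$

The first two coordinates of $\mathbf Q\boldsymbol\lambda$ are $(1-\theta)(1,t)$, so $\boldsymbol\lambda$ is a vertex. Its backward error is at most $t=6\varepsilon$. Its objective error is at most $2t^2=72\varepsilon^2$. Since $\zeta\ge1+\theta-10\theta^2>1$, the matrix is branched. If $\nu_3>0$, the child that replaces $\mathbf w$ is in the family. If $\nu_3=0$, the only child is $\mathbf Q$ itself.

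(ii) Store $\mathbf w/(1+s)$ in place of $\mathbf w$. After the scaling, this error is at most $t$. The solution in (i), formed with the stored column, is now exactly optimal.

(iii) Take $\lambda_3=\min\{\delta,\theta\}$, and choose $\lambda_1,\lambda_2$ so that the first two coordinates of $\mathbf Q\boldsymbol\lambda$ are again $(1-\theta)(1,t)$. All three weights are positive, the objective error is at most $\delta$, and $\zeta\ge1+\theta-4\theta^2>1$. Thus $\mathbf w$ is replaced in one of the children. □

The next result concerns smooth, strictly concave objectives. For $p\ge2$, Clarkson's inequality [1] states that

$$\|\mathbf x\|_p^p+\|\mathbf d\|_p^p\le(\|\mathbf x+\mathbf d\|_p^p+\|\mathbf x-\mathbf d\|_p^p)/2.$$

It shows that the $\ell_p$ balls used below satisfy (2), with $\kappa$ depending only on $p$.

**Theorem 4.2.** *Let $p\ge2$, $f(\mathbf x)=-\sum_j|x_j|^p$ and $\rho=0$, and let $\varepsilon$ be sufficiently small. In each of the following cases there is an instance satisfying (1) and (2), and a nonterminating run in which the solver returns vertices.*

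*(i) $n=4$, the rule is ω-bisection, and $\tau\le\varepsilon$. The backward and objective errors are at most $c_p\varepsilon^p$ and $c_p\varepsilon^{p+1}$, where $c_p$ depends only on $p$.*

*(ii) $n=3$, $p=2$, the rule is ω-subdivision or deepest ω-bisection, and $\tau\le\varepsilon$. The backward and objective errors are at most $12\varepsilon$ and $144\varepsilon^2$.*

*(iii) $n=5$, $p=2$, the rule is ω-bisection, and $\tau=0$. The objective error is at most any prescribed $\delta>0$.*

We first construct cycles of length two among singular matrices, and then lift them to infinite branches of invertible ones. Let $C(\gamma)$ be the unit $\ell_p$ ball. Let $d=n-1$, and identify $\mathbb R^d$ with the hyperplane $x_n=0$.

**Lemma 4.3.** *Suppose we have the following in $\mathbb R^d$, where $\theta<1/2$.*

*(a) A basis $\mathbf q_1,\dots,\mathbf q_d$ and vectors $\mathbf w_\pm$, all of $\ell_p$ norm one, and a row vector $\mathbf h$ with $\|\mathbf h\|_\infty\le2$, $\mathbf h\mathbf q_j=1$ and $\mathbf h\mathbf w_\pm=1+s>1$.*

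*(b) Distinct points $\boldsymbol\omega_\pm=[\mathbf q_1,\dots,\mathbf q_d,\mathbf w_\mp]\boldsymbol\lambda^\pm$ with $\|\boldsymbol\omega_\pm\|_p<1-\theta$ and $\mathbf h\boldsymbol\omega_+=\mathbf h\boldsymbol\omega_-$. Here $\boldsymbol\lambda^\pm\ge\mathbf 0$ and $\mathbf e\boldsymbol\lambda^\pm>1$. The positive entries of $\boldsymbol\lambda^\pm$ are at least $\tau$ and belong to linearly independent columns.*

*Suppose that one of our three rules, applied to these matrices and weights, selects without ties a vector $\boldsymbol\nu$ with $\nu_n=\lambda_n^\pm>0$, and that $\mathbf u=a\mathbf w_\pm$ with $a\ge\lambda_n^\pm$.*

*Then this rule has a nonterminating run on some polytope $D\subset C(\alpha)$. In this run the solver returns vertices with backward error at most $s$ and objective error at most $s\max\{\lambda_n^+,\lambda_n^-\}$.*

*Proof.* Let $P\subset\mathbb R^d$ be the convex hull of $\boldsymbol\omega_+$, $\boldsymbol\omega_-$ and $\{\mathbf x\mid\|\mathbf x\|_1\le1/4\}$. Let $M=P\times\mathbb R$, and extend $\mathbf h$ by a zero entry. The maximum of $\mathbf h$ on $P$ is $Z=\mathbf h\boldsymbol\omega_\pm>1$, and it is attained exactly on the edge $[\boldsymbol\omega_-,\boldsymbol\omega_+]$.

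For $0<\xi\le\xi_0$, let

$$\mathbf Q^\pm(\xi)=[\mathbf q_1,\dots,\mathbf q_d,(\mathbf w_\mp,\xi)/N_\xi],\qquad N_\xi=(1+\xi^p)^{1/p}.$$

Let $\Lambda$ be spanned by $\mathbf Q^+(\xi_0)$. On $D=M\cap\Lambda$ we have $0\le x_n\le Z\xi_0$. Since $P$ lies in the interior of $C(\alpha)$, we can take $\xi_0$ so small that $D\subset C(\alpha)$ and $N_{\xi_0}\le1+s$.

For $\mathbf Q^\pm(\xi)$, let the solver return $\boldsymbol\lambda^\pm$ with its last entry multiplied by $N_\xi$. This gives the point $(\boldsymbol\omega_\pm,\lambda_n^\pm\xi)\in M$. By (b), the returned solution is a vertex. It is optimal for the cost vector

$$\mathbf h\mathbf Q^\pm(\xi)=(1,\dots,1,(1+s)/N_\xi).$$

Its value is at least $\mathbf e\boldsymbol\lambda^\pm=Z-s\lambda_n^\pm>1$, and the optimal value is at most $Z$. This proves both error bounds.

If $\xi_0$ is small, the rule selects the same indices as at $\xi=0$. The direction is then $(a\mathbf w_\pm,\lambda_n^\pm\xi)$. Hence one child is $\mathbf Q^\mp(\lambda_n^\pm\xi/a)$, which is again in the family. □

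*Proof of Theorem 4.2.* Let $t=4\theta=12\varepsilon$. In each case we describe $\boldsymbol\omega_+$ and its weights. The data for $\boldsymbol\omega_-$ are symmetric.

(i) Let $N_j=\|(1,jt)\|_p$ for $j=1,3$, and take

$$\mathbf q_1=(1,0,0),\quad\mathbf q_2=\frac{(0,1,3t)}{N_3},\quad\mathbf q_3=\frac{(0,1,-3t)}{N_3},\quad\mathbf w_\pm=\frac{(0,1,\pm t)}{N_1}.$$

Then $\mathbf h=(1,N_3,0)$ and $0<s=N_3/N_1-1\le(3t)^p/p$. Let

$$\boldsymbol\omega_+=(1-2\theta)(1,t,t^2)=(1-2\theta)\Big(\mathbf q_1+\frac{tN_3}2\mathbf q_2+\frac{tN_1}2\mathbf w_-\Big).$$

Its $\ell_p$ norm is $1-2\theta+O(\theta^2)$. The weights sum to at least $(1-2\theta)(1+4\theta)>1$, and each of the three exceeds $\varepsilon$.

The length (3) is $(2+o(1))t$ for the pair $\{\mathbf q_2,\mathbf w_-\}$. It is $(1/\sqrt2+o(1))t$ for the two pairs containing $\mathbf q_1$. So ω-bisection selects $\{\mathbf q_2,\mathbf w_-\}$, and

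$$\mathbf u=(1-2\theta)(0,t,t^2)=2\lambda_n^+\mathbf w_+.$$

Lemma 4.3 applies, with $\lambda_n^\pm\le t$.

(ii) Let $\mathbf q_1,\mathbf q_2$ be the unit coordinate vectors and $N=\sqrt{1+t^2}$. Take $\mathbf w_+=(1,t)/N$ and $\mathbf w_-=(t,1)/N$, so that $0<s\le t$. Let

$$\boldsymbol\omega_+=(1-2\theta)\mathbf w_+=(1-2\theta)\Big(\frac{1-t^2}N\mathbf q_1+t\,\mathbf w_-\Big).$$

The weights sum to $1+2\theta-O(\theta^2)$, and both exceed $\varepsilon$. As only two are positive, both rules take $\mathbf u=\boldsymbol\omega_+$. Lemma 4.3 applies, with $\lambda_n^\pm\le t$.

(iii) Let $\mathbf q_1,\dots,\mathbf q_4$ be the unit coordinate vectors. Take $\mathbf w_+=(0,0,2,1)/\sqrt5$ and $\mathbf w_-=(0,0,1,2)/\sqrt5$, so that $0<s<1$. With $a=\min\{\delta,t^2\}$, let

$$\boldsymbol\omega_+=(1-2\theta)(\mathbf q_1+t\mathbf q_2)+a\mathbf w_+,\qquad \mathbf w_+=\frac3{2\sqrt5}\mathbf q_3+\frac12\mathbf w_-.$$

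The norm and the sum of the weights behave as in (i). The length (3) exceeds $0.4$ for the pair $\{\mathbf q_3,\mathbf w_-\}$ and is $O(t)$ for every other pair. Hence $\mathbf u=a\mathbf w_+$, and Lemma 4.3 applies with $\lambda_n^\pm=a/2$. □

## 5 Convergence with rounded generators

When $\rho>0$, the errors in Lemma 3.3(i) accumulate along a branch, and the compactness argument of Section 3 no longer applies. We show instead that every branch ends before the accumulated error matters. The stored matrices are allowed to be singular.

Let $L\ge1$ be such that $L^{-1}B\subset M$ and the optimal value of $\mathrm P(\mathbf Q_0)$ is at most $L$. For ω-subdivision, let $\beta=1/2$. For ω-bisection, let $\beta=\kappa(\varepsilon/4n)^{p+1}/(4L)$. Define

$$K=\Big\lceil2\log_2\frac{200L^3}{\beta\varepsilon}\Big\rceil,\qquad r=(n+1)K,\qquad T=\Big\lceil\frac{8r^{5/2}}\beta\Big\rceil,\qquad\sigma_0=\frac{\beta\varepsilon}{100L\sqrt r}.$$

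**Theorem 5.1.** *Assume (1), and either (B) or (O). Let the rule be ω-subdivision, or let it be ω-bisection with (2) and $\tau=\tau_0$. Suppose that*

$$\sigma\le\sigma_0,\qquad\rho\le\sigma_0/(4L^2T).$$

*Then every branch has fewer than $T$ branchings, and the algorithm terminates. Either it outputs a point outside $C(\alpha)$ that is within distance $\varepsilon$ of $D$, or the list becomes empty and $D\subset C(\gamma)+\varepsilon B$.*

The following lemma takes the place of compactness. It is the determinant argument used by Russo–Van Roy [10] to bound the eluder dimension of linear functions. We include the proof for completeness.

**Lemma 5.2.** *Let $\mathbf a_i,\mathbf z_i\in\mathbb R^{n+1}$, $i=1,\dots,r$, satisfy $\|\mathbf a_i\|\le A$ and $\|\mathbf z_i\|\le A'$. Suppose that $|\mathbf a_i^{\mathsf T}\mathbf z_i|\ge b>0$ for all $i$, and $|\mathbf a_i^{\mathsf T}\mathbf z_j|\le b/(2\sqrt r)$ for $i<j$. Then $3^K\le1+K(2AA'/b)^2$.*

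*Proof.* Let $c=(b/2A')^2$ and $\mathbf V_j=c\mathbf I+\sum_{i<j}\mathbf a_i\mathbf a_i^{\mathsf T}$. Then $\mathbf z_j^{\mathsf T}\mathbf V_j\mathbf z_j\le b^2/2$. The Cauchy–Schwarz inequality gives $\mathbf a_j^{\mathsf T}\mathbf V_j^{-1}\mathbf a_j\ge2$, so $\det\mathbf V_{j+1}\ge3\det\mathbf V_j$. Bounding the last determinant by means of its trace, we obtain

$$3^rc^{n+1}\le\det\mathbf V_{r+1}\le(c+KA^2)^{n+1}.$$

Taking $(n+1)$th roots proves the claim. □

*Proof of Theorem 5.1.* We have $\rho\le\beta\varepsilon/(400n)$. Hence Lemma 3.4 applies, and for ω-bisection it gives $g\ge\kappa(\varepsilon/4n)^p/2$. In particular, all gains are positive.

*Uniform bounds.* A dual optimal solution of $\mathrm P(\mathbf Q_0)$ gives a vector $\mathbf h^0$ with $\mathbf h^0\mathbf Q_0\ge\mathbf e$, with $\mathbf h^0\mathbf x\le L$ on $M$, and with $\|\mathbf h^0\|\le L^2$. By Lemma 3.3(i),

$$\mathbf h^0\mathbf Q_k\ge\mathbf e/2,\qquad k\le T. \tag{7}$$

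So these linear programs are bounded, $\zeta_k\le2L$, and $\|\mathbf h^k\|\le4L^2$.

At a branching $k\le T$, let $s_k=\zeta_k-1+\varepsilon\in[\varepsilon,2L]$. Then

$$m_kg_k\ge\beta s_k. \tag{8}$$

For ω-subdivision this is Lemma 3.4(i). For ω-bisection it follows from $m_k\ge2\tau_0$ and the bound on the gain.

*Length of a branch.* Suppose a branch has $T$ branchings. Define the vectors $\mathbf a^k=(\mathbf h^k,-1)$ and $\mathbf z^k=(\mathbf u^k,m_k)$. Their norms are at most $5L^2$ and $5L$, respectively, and

$$\mathbf a^k\cdot\mathbf z^\ell=\sum_j\nu_j^\ell(\mathbf h^k\mathbf q_j^\ell-1).$$

Let $\Delta=4L\sigma_0$. For $k\le\ell$, Lemma 3.3(i) gives $\mathbf h^k\mathbf q_j^\ell-1\ge-\sigma_0$. We also have $\mathbf 0\le\boldsymbol\nu^\ell\le\boldsymbol\lambda^\ell$ and $\mathbf h^k\boldsymbol\omega^\ell\le(1+\sigma_0)\zeta_k$. Therefore

$$-\Delta\le\mathbf a^k\cdot\mathbf z^\ell\le s_k-s_\ell+\Delta,\qquad k\le\ell. \tag{9}$$

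In particular, $s_\ell\le s_k+2\Delta$ whenever $k\le\ell$.

If $(\ell,k)$ is a replacement pair, then (4) gives $\mathbf h^k\,\mathrm{ext}(\mathbf u^\ell)\le1+\sigma+4L^2\rho\le1+2\sigma_0$. With (8), this yields

$$\mathbf a^k\cdot\mathbf z^\ell\le m_\ell\big[(1-g_\ell)(1+2\sigma_0)-1\big]\le-\beta s_\ell+\Delta. \tag{10}$$

Let $\chi=\beta/(8\sqrt r)$, so that $3\Delta\le\chi\varepsilon$. Cover $[\varepsilon,2L]$ by intervals $[s,(1+\chi)s]$ with $s\ge\varepsilon$. The number $I$ of intervals needed satisfies

$$I\le1+2\chi^{-1}\ln(2L/\varepsilon)\le8K\sqrt r/\beta.$$

Since $(n+1)rI\le T$, Lemma 3.3(ii) gives $rI$ replacement pairs in disjoint blocks of branchings. Among them are $r$ pairs, with $\ell_1<k_1<\dots<\ell_r<k_r$, whose values $s_{\ell_i}$ lie in a single interval $[s,(1+\chi)s]$. By (9) and (10),

$$|\mathbf a^{k_i}\cdot\mathbf z^{\ell_i}|\ge\beta s/2,\qquad|\mathbf a^{k_i}\cdot\mathbf z^{\ell_j}|\le\chi s+3\Delta\le\frac{\beta s}{4\sqrt r}\quad(i<j).$$

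Lemma 5.2, with $b=\beta s/2$, now gives

$$3^K\le(1+K)\big(100L^3/(\beta\varepsilon)\big)^2<(1+K)2^K.$$

This is false, because $K\ge4$. Hence every branch has fewer than $T$ branchings.

*The case of an empty list.* Write $\mathbf x\in D$ as $\mathbf Q_0\boldsymbol\xi$, with $\boldsymbol\xi\ge\mathbf 0$ and $\mathbf e\boldsymbol\xi\le L$. We follow this representation down the tree, starting from $\mathbf Q_1\boldsymbol\xi$. At a branching, let $a=\min\{\xi_j/\nu_j\mid\nu_j>0\}$. Then

$$\mathbf Q\boldsymbol\xi=\mathbf Q(\boldsymbol\xi-a\boldsymbol\nu)+am(1-g)\,\mathrm{ext}(\mathbf u).$$

This is a nonnegative combination of the columns of one child, before its new column is stored. The sum of the coefficients has not increased. Storing the new column moves the point by at most $L\rho$.

We thus reach a discarded matrix $\mathbf Q$ and a point $\tilde{\mathbf x}=\mathbf Q\boldsymbol\xi$ with $\|\tilde{\mathbf x}-\mathbf x\|\le LT\rho$. For this matrix, Lemma 3.2 gives

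$$\mathbf e\boldsymbol\xi\le\mathbf h\tilde{\mathbf x}\le1+\sigma+2L^2T\rho\le1+2\sigma_0.$$

Each column is within $\rho$ of $C(\gamma)$. So $\mathbf x$ is within $2\sigma_0+2\rho+LT\rho\le\varepsilon$ of $C(\gamma)$.

*The case of an output point.* The output $\boldsymbol\omega$ lies in $M\setminus C(\alpha)$, but it may lie outside $\Lambda$. We claim that the columns $\mathbf q$ of $\mathbf Q_k$ satisfy

$$\mathrm{dist}(\mathbf q,\Lambda)\le4k\rho\,\mathbf h^0\mathbf q.$$

For $k=1$ this follows from (7). The inequality passes to nonnegative combinations, and hence to $\mathrm{ext}(\mathbf u^k)$. By (7) again, the stored column $\tilde{\mathbf q}$ satisfies

$$\mathrm{dist}(\tilde{\mathbf q},\Lambda)\le4k\rho(\mathbf h^0\tilde{\mathbf q}+L^2\rho)+\rho\le4k\rho\,\mathbf h^0\tilde{\mathbf q}+2\rho\le4(k+1)\rho\,\mathbf h^0\tilde{\mathbf q}.$$

This proves the claim.

Consequently, some $\mathbf x\in\Lambda$ is within $4TL\rho\le\sigma_0/L$ of $\boldsymbol\omega$. Then $\mathbf x\in(1+\sigma_0)M$, so $\mathbf x/(1+\sigma_0)\in D$. Since $D\subset LB$, this point is within $2L\sigma_0\le\varepsilon$ of $\boldsymbol\omega$. □

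Storing each coordinate with $b$ correct bits after the binary point gives $\rho\le\sqrt n\,2^{-b}$. Substituting the values of $\beta$, we obtain the following.

**Corollary 5.3.** *Under the other hypotheses of Theorem 5.1, its condition on $\rho$ holds with*

$$\log_2(1/\varepsilon)+O\big(\log(nL)+\log\log(4/\varepsilon)\big)$$

*bits per coordinate for ω-subdivision, and with $O\big(p\log(nL/(\kappa\varepsilon))\big)$ bits for ω-bisection.*

For ω-subdivision, Theorem 4.1(ii) shows that the leading term $\log_2(1/\varepsilon)$ cannot be reduced under worst-case storage errors. For this rule and fixed $n$ and $L$, the admissible solver errors are smaller than those of Theorem 3.1 only by a factor $O(\sqrt{\log(1/\varepsilon)})$.

## 6 Concluding remarks

The conical algorithm does not need well-conditioned cones in order to be reliable. It is enough that the gain of each new generator exceeds the solver's violation of complementary slackness, with a margin if the generators are rounded. This suggests two practical measures. Tiny weights should be truncated whenever the solver controls only the objective value. For quadratic objectives, the pair in ω-bisection can be selected by the value of $f$, which saves one power of $\varepsilon$.

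Our lower bounds concern worst-case errors. We have made no numerical experiments, and we do not claim that any particular solver produces these errors. We have also not determined the best dependence on $n$, or the sharp order of the storage error for ω-bisection.

## References

[1] Clarkson, J.A., "Uniformly convex spaces", *Transactions of the American Mathematical Society* **40** (1936), 396–414.

[2] Horst, R., and H. Tuy, *Global Optimization: Deterministic Approaches*, 2nd ed., Springer-Verlag (Berlin, 1993).

[3] Jaumard, B., and C. Meyer, "A simplified convergence proof for the cone partitioning algorithm", *Journal of Global Optimization* **13** (1998), 407–416.

[4] Jaumard, B., and C. Meyer, "On the convergence of cone splitting algorithms with ω-subdivisions", *Journal of Optimization Theory and Applications* **110** (2001), 119–144.

[5] Kuno, T., and P.E.K. Buckland, "A convergent simplicial algorithm with ω-subdivision and ω-bisection strategies", *Journal of Global Optimization* **52** (2012), 371–390.

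[6] Kuno, T., and T. Ishihama, "A convergent conical algorithm with ω-bisection for concave minimization", *Journal of Global Optimization* **61** (2015), 203–220.

[7] Kuno, T., and T. Ishihama, "A generalization of ω-subdivision ensuring convergence of the simplicial algorithm", *Computational Optimization and Applications* **64** (2016), 535–555.

[8] Locatelli, M., "Finiteness of conical algorithms with ω-subdivisions", *Mathematical Programming* **85** (1999), 593–616.

[9] Neumaier, A., and O. Shcherbina, "Safe bounds in linear and mixed-integer linear programming", *Mathematical Programming* **99** (2004), 283–296.

[10] Russo, D., and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration", *Advances in Neural Information Processing Systems* **26** (2013).

[11] Tuy, H., "Concave programming under linear constraints", *Soviet Mathematics* **5** (1964), 1437–1440.

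[12] Tuy, H., "Normal conical algorithm for concave minimization over polytopes", *Mathematical Programming* **51** (1991), 229–245.
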